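# Maximum Margin Planning as a Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for Maximum Margin Planning is usually derived from the theory of online strongly convex optimization. We prove it instead from one chain of inequalities comparing two planners and the expansion of one square. The proof needs no strong convexity, no bound on the iterates and no harmonic sum. It also removes the logarithm from the bound, with no change to the algorithm. A short variant recovers the original bound when the weights are projected onto an arbitrary convex set. Examples show that the logarithm is necessary in that generality, and determine how the features must be normalized.

## 1. Introduction

In Maximum Margin Planning (MMP), a learner adjusts a linear reward function until a planner reproduces the routes of an expert. Ratliff, Bagnell and Zinkevich (2006) train it by subgradient steps on a regularized hinge loss. Their main guarantee, Theorem 2 of that paper, concerns the planning losses $L_1,\dots,L_n$ incurred online with regularization $\lambda$ and learning rate $1/(\lambda i)$. If the features are normalized and some $w^*$ meets every margin constraint, then

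$$\sum_{i=1}^n L_i\le \frac{1+\ln n}{\lambda}+n\lambda\|w^*\|^2, \tag{1}$$

and

$$\sum_{i=1}^n L_i\le \|w^*\|\sqrt{n(1+\ln n)}\qquad\text{when }\ \lambda=\frac{\sqrt{1+\ln n}}{\|w^*\|\sqrt n}. \tag{2}$$

The customary proof controls the regularized hinge loss and passes to the planning loss only at the end. This overlooks a useful fact: the planner's choice does not change when its weights are rescaled. After rescaling, the MMP iterate is a plain sum of feature differences, and it can be analyzed like a perceptron.

We make three contributions. First, we give a short proof of (1) and (2) that also removes the logarithm from (1). The whole argument is in Section 3.2 and uses no outside result. Second, we extend it to the optional projection step of MMP. Finally, we give worst-case examples for both settings. For completeness we include the standard proof of the original paper's other theorem, on batch convergence. Section 5 compares our argument with earlier ones and credits its ingredients.

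## 2. Preliminaries

Planning problem $i$ consists of a compact set $\mathcal G_i$ of state-action frequency vectors, a feature matrix $F_i$, an expert policy $\mu_i\in\mathcal G_i$, and a loss vector $l_i\ge0$. Under weights $w\in\mathbb R^d$, a policy $\mu$ has reward $w^TF_i\mu$ and loss $l_i^T\mu$. All norms are Euclidean.

### 2.1. Losses and Margins

The hinge loss of a weight vector $u$ is

$$r_i(u)=\max_{\mu\in\mathcal G_i}\ \big[\,u^TF_i(\mu-\mu_i)+l_i^T\mu\,\big]\ \ge 0.$$

The margin assumption in (1) and (2) is that $r_i(w^*)=0$ for all $i$.

Given weights $w_i$, the planner and the loss-augmented planner return

$$\sigma_i\in\arg\max_{\mu\in\mathcal G_i}\ w_i^TF_i\mu,\qquad \hat\mu_i\in\arg\max_{\mu\in\mathcal G_i}\ (w_i^TF_i+l_i^T)\mu,$$

with ties broken arbitrarily. We write

$$L_i=l_i^T\sigma_i,\qquad \Delta_i=F_i(\mu_i-\hat\mu_i).$$

### 2.2. Normalization

Let $G$ be any bound on the norms $\|\Delta_i\|$. We prove (1) and (2), with their printed constants, for $G=1$, and we give the dependence on $G$ in general.

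The original statement bounds the features *in each state* by 1. This has to be read as a normalization of whole policies. Section 4.1 shows that (1) and (2) are otherwise false on long paths, and that $G=1$ is the largest value for which (2) can hold for all $n$. Under the literal per-state bound, our theorems apply with $G=2T$, where $T$ bounds the expected path length.

## 3. Analysis of the Subgradient Method

The vector $\lambda w_i-\Delta_i$ is a subgradient of $\frac\lambda2\|w\|^2+r_i(w)$ at $w_i$. The online method of Ratliff et al. is therefore the following.

> **Algorithm 1.** Online MMP with parameter $\lambda>0$
>
> Set $w_1=0$. For $i=1,\dots,n$:
>
> 1. Observe $\mathcal G_i$ and $F_i$, and execute $\sigma_i$.
> 2. Observe $\mu_i$ and $l_i$, and compute $\hat\mu_i$.
> 3. Set $w_{i+1}=w_i-\frac1{\lambda i}(\lambda w_i-\Delta_i)$.

The original regret theorem places no constraint on $w^*$, so we treat this unconstrained update first. Projections are added in Section 3.3.

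### 3.1. The Batch Setting

In batch learning the objective is $c(w)=\frac\lambda2\|w\|^2+\frac1n\sum_i\beta_ir_i(w)^q$, with $\beta_i>0$ and $q\in\{1,2\}$. Let $w^\circ$ minimize $c$ over a closed convex set $\mathcal W$, and let $\mathcal P$ be the Euclidean projection onto $\mathcal W$. The following argument is classical (Nedić & Bertsekas, 2000), and nothing later depends on it.

**Theorem 1. Linear convergence with a constant stepsize.** *Let $w_0\in\mathcal W$ and $w_{t+1}=\mathcal P[w_t-\alpha g_t]$, where $0<\alpha\le1/\lambda$, $g_t\in\partial c(w_t)$ and $\|g_t\|\le C$. Then*

$$\|w_t-w^\circ\|^2\le(1-\alpha\lambda)^t\|w_0-w^\circ\|^2+\frac{\alpha C^2}{\lambda}.$$

*Proof.* Put $D_t=\|w_t-w^\circ\|^2$. Since $c-\frac\lambda2\|\cdot\|^2$ is convex,

$$0\ge c(w^\circ)-c(w_t)\ge g_t^T(w^\circ-w_t)+\tfrac\lambda2D_t.$$

Hence $D_{t+1}\le\|w_t-\alpha g_t-w^\circ\|^2\le(1-\alpha\lambda)D_t+\alpha^2C^2$, and the claim follows by induction. □

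The limiting radius is $\sqrt{\alpha C^2/\lambda}\le C/\lambda$. By the same recursion, the bound $C$ need only hold on a ball about $w^\circ$ that contains $w_0$ and has at least this radius, since the iterates cannot leave such a ball.

### 3.2. The Online Setting

The key is a one-round inequality that remains true when the current weights are shrunk.

**Lemma. Comparison of the two planners.** *For every $u$ and every $\theta\in[0,1]$,*

$$(u-\theta w_i)^T\Delta_i\ \ge\ L_i-r_i(u).$$

*Proof.*

$$\begin{aligned}
\theta\,w_i^T\Delta_i
&\le\theta\,w_i^TF_i(\sigma_i-\hat\mu_i) &&\text{($\sigma_i$ earns at least the reward of $\mu_i$)}\\
&\le w_i^TF_i(\sigma_i-\hat\mu_i) &&\text{($\sigma_i$ earns at least the reward of $\hat\mu_i$)}\\
&\le l_i^T\hat\mu_i-L_i &&\text{($\hat\mu_i$ maximizes reward plus loss)}\\
&\le u^T\Delta_i+r_i(u)-L_i &&\text{(definition of $r_i$).}\qquad\square
\end{aligned}$$

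**Theorem 2. Regret of MMP without the logarithm.** *For every $u$ and every $K\ge\lambda n$, Algorithm 1 satisfies*

$$\sum_{i=1}^nL_i\ \le\ \sum_{i=1}^nr_i(u)+\frac{nG^2}{2K}+\frac K2\|u\|^2. \tag{3}$$

*In particular, if $G=1$ and $r_i(w^*)=0$ for all $i$, then*

$$\sum_{i=1}^nL_i\ \le\ \frac12\Big(\frac1\lambda+n\lambda\|w^*\|^2\Big), \tag{4}$$

*and both (1) and (2) hold.*

*Proof.* Put $s_i=\lambda i\,w_{i+1}$. Then $s_0=0$, and the update reads $s_i=s_{i-1}+\Delta_i$. Also $s_{i-1}=K\theta_iw_i$ with $\theta_i=\lambda(i-1)/K\in[0,1]$. Expanding the square and applying the lemma gives

$$\begin{aligned}
0\le\|Ku-s_n\|^2&=K^2\|u\|^2-2\sum_i(Ku-s_{i-1})^T\Delta_i+\sum_i\|\Delta_i\|^2\\
&\le K^2\|u\|^2-2K\sum_i\big(L_i-r_i(u)\big)+nG^2.
\end{aligned}$$

This is (3), and taking $u=w^*$ and $K=\lambda n$ gives (4). The right side of (4) is at most half the right side of (1). At the value of $\lambda$ in (2), that half equals $\|w^*\|\sqrt{n(1+\ln n)}$. □

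The parameter $K$ appears only in the analysis. Under the margin assumption, two other choices are useful.

- Taking $K=2\lambda n$ bounds the loss by $G^2/(4\lambda)+n\lambda\|w^*\|^2$. So (1) holds even for $G=2$, which covers per-state features of norm at most 1 when the frequencies sum to 1.
- Taking $K=G\sqrt n/\|w^*\|$, for $w^*\ne0$, gives

$$\sum_{i=1}^nL_i\le G\|w^*\|\sqrt n\qquad\text{for every }\ \lambda\le\frac{G}{\|w^*\|\sqrt n}. \tag{5}$$

### 3.3. Modifications for Constrained Weights

MMP may follow each update by a projection $\mathcal P$ onto a convex set $\mathcal W$. We use only that $\|\mathcal P[w]-v\|\le\|w-v\|$ for all $v\in\mathcal W$, so the approximate projections of Ratliff et al. are included. It suffices to let $K$ vary with the round.

**Theorem 3. Regret of projected MMP.** *With projections, for every $u\in\mathcal W$,*

$$\sum_{i=1}^nL_i\ \le\ \sum_{i=1}^nr_i(u)+\frac12\Big(\frac{G^2(1+\ln n)}\lambda+n\lambda\|u\|^2\Big). \tag{6}$$

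*Hence (1) and (2) hold if $G=1$, $w^*\in\mathcal W$ and $r_i(w^*)=0$ for all $i$. If $\mathcal W$ is a cone, then (3) also holds for every $u\in\mathcal W$.*

*Proof.* To prove (6), take $K_i=\lambda i$. To prove (3) for a cone, take $K_i=K$. In both cases $K_i$ is nondecreasing, $K_i\ge\lambda i$, and $v=K_iu/(\lambda i)$ lies in $\mathcal W$. With $s_i=\lambda i\,w_{i+1}$ as before, the projection inequality for $v$, multiplied by $\lambda i$, reads

$$\|s_i-K_iu\|\le\|s_{i-1}+\Delta_i-K_iu\|.$$

Put $\Phi_0=0$ and $\Phi_i=\|s_i\|^2/(2K_i)-u^Ts_i$. Squaring, cancelling $K_i^2\|u\|^2$ and dividing by $2K_i$, we get

$$\begin{aligned}
\Phi_i&\le\frac{\|s_{i-1}\|^2}{2K_i}-u^Ts_{i-1}-\Big(u-\frac{s_{i-1}}{K_i}\Big)^T\Delta_i+\frac{G^2}{2K_i}\\
&\le\Phi_{i-1}-\big(L_i-r_i(u)\big)+\frac{G^2}{2K_i}.
\end{aligned}$$

The second line uses the monotonicity of $K_i$ and the lemma with $\theta=\lambda(i-1)/K_i$. Completing the square shows that $\Phi_n\ge-K_n\|u\|^2/2$. Summing over $i$ therefore gives

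$$\sum_i\big(L_i-r_i(u)\big)\le\sum_i\frac{G^2}{2K_i}+\frac{K_n}2\|u\|^2.$$

This is (3) when $K_i=K$. When $K_i=\lambda i$ it gives (6), since $\sum_{i\le n}1/i\le1+\ln n$. □

The specific constraints proposed by Ratliff et al. concern signs of weights, signs of rewards, and ratios between costs. All of them define cones, so none of them costs a logarithm.

## 4. Worst-Case Examples

These examples show the limits of the bounds and are not needed for the proofs. In both, each round offers two routes from a start to a goal, and the planners return one of the two.

### 4.1. The Role of Normalization

Let $d=n$. In round $i$, each route passes through $T$ states of its own. These states have feature vector $e_i$ on one route and $-e_i$ on the other. The expert takes whichever route the learner did not. The loss counts the states visited off the expert's route, so $L_i=T$.

Let the $i$th coordinate of $w^*$ be $\pm\frac12$, with the sign of the expert's route. Then $r_i(w^*)=0$, $\|w^*\|=\sqrt n/2$ and $G=2T$, so

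$$\sum_iL_i=nT=G\|w^*\|\sqrt n.$$

Every state has features of norm at most 1, yet the loss grows with $T$ while the right sides of (1) and (2) do not. A per-state bound alone is therefore insufficient.

Scaling features and losses by a common factor gives the same equality for any $G>0$. Thus (5) is tight, including its constant. At $n=1$, the bound (2) fails for every $G>1$.

### 4.2. The Cost of General Constraints

Use Euclidean projection onto $\mathcal W=[-1,1]^2$. Let $w^*=(1,0)$, $n=m^2$ and $\lambda=1/m$, for an integer $m\ge2$. Write $w_i=(x_i,y_i)$ and choose $\epsilon_i=\pm1$ with $\epsilon_iy_i=|y_i|$. The expert's route has loss 0 and feature count

$$f_i=(|y_i|,\,-\epsilon_i)/\sqrt2.$$

The other route has loss $|y_i|/\sqrt2$ and feature count 0. Then $r_i(w^*)=0$, and we may take $G=1$.

We have $w_i^Tf_i=|y_i|(x_i-1)/\sqrt2\le0$. With ties broken against the expert, both planners choose the other route. Hence $L_i=|y_i|/\sqrt2$, and $y_{i+1}$ is obtained by clipping

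$$\Big(1-\frac1i\Big)y_i-\frac{\epsilon_im}{\sqrt2\,i}$$

to $[-1,1]$. For $i\ge m$ it follows that $|y_i|+|y_{i+1}|\ge m/(\sqrt2\,i)$. Indeed, if clipping occurs then $|y_{i+1}|=1$, and otherwise this is the triangle inequality. So $L_i+L_{i+1}\ge m/(2i)$ for $m\le i<n$, and

$$\sum_{i=1}^nL_i\ \ge\ \frac m4\sum_{i=m}^{n-1}\frac1i\ \ge\ \frac{\sqrt n\,\ln n}{8}.$$

For these parameters, (4) would bound the loss by $\sqrt n$. The logarithm in (6) therefore cannot be dropped for general convex sets.

## 5. Related and Future Work

Two lines of work are closest to ours. The first is online strongly convex optimization. Ratliff et al. (2006) attribute their regret bound to the tools of Hazan et al. (2006), and they develop the approach further in Ratliff et al. (2007). That route has four steps:

1. Show that the hinge loss dominates the planning loss.
2. Observe that the regularized hinge loss is strongly convex.
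3. Bound the iterates, in order to bound the subgradients $\lambda w_i-\Delta_i$.
4. Prove and apply the logarithmic regret theorem for decreasing stepsizes.

Our lemma takes the place of the first step. In Theorem 2, the expansion of one square takes the place of the other three. Theorem 3 is closer to the usual telescoping argument, but it too needs no bound on the iterates.

Shalev-Shwartz and Kakade (2008) sharpen the strongly convex analysis through Fenchel duality, and Meunier and Hendrickx (2026) determine the exact minimax regret for a class of methods containing projected gradient descent. These bounds remain logarithmic in $n$. We avoid the logarithm because we bound the planning loss directly, and we claim no improvement for the regret of the regularized hinge loss.

The second line is the analysis of the perceptron, from which we borrow the following ideas.

- Tracking the distance to a multiple of the comparator is a textbook form (Duda & Hart, 1973) of the convergence proof of Novikoff (1962). Collins (2002) extended that theorem to structured prediction.
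- The substitution $s_i=\lambda i\,w_{i+1}$ is known for binary support vector machines (Shalev-Shwartz et al., 2011). Panagiotakopoulos and Tsampouka (2013), the closest precedent for our viewpoint, use it to identify the subgradient method with a perceptron whose margin threshold grows. They expand $\|s_i\|^2$ to bound the iterates.
- Choosing a scale only in the analysis, as we choose $K$, is standard for the perceptron (Orabona, 2019).

The comparison of $\sigma_i$ with $\hat\mu_i$ is the usual exchange argument for a perturbed maximization, and the same pair appears in direct loss minimization (McAllester et al., 2010). Section 4.1 adapts the standard lower bound built from orthogonal examples. Section 4.2 is in the spirit of the logarithmic lower bounds of Rakhlin et al. (2012).

What we add is the observation that the lemma holds for all $\theta\in[0,1]$ at once, so that a single scale $K$ serves every round. We are not aware of an earlier statement of (3) for this algorithm.

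The lemma uses the optimality of both planners. It would be useful to know how much of (3) survives under the approximate searches used on large maps, such as A* with an inflated heuristic.
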